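\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{A Short Proof of the Convergence Rate of\\[4pt] Convolution Mode Regression}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}

Convolution mode regression estimates a conditional mode by minimizing the derivative of a smoothed quantile regression. Finn and Horta state that its error is $o(h^{1/2})+O_P((\log n/(nh))^{1/4})$, uniformly in the covariates and in the bandwidth $h$. Their argument imports a bias expansion, a Bahadur--Kiefer representation and a Hessian estimate, the last two resting on empirical process theory. We give a self-contained proof that replaces all three by Bernstein's inequality on a single grid and a convexity argument. We also correct the statement. The original proof uses nonzero curvature at the mode and treats it as a consequence of the listed assumptions. An example shows that it is not, and that the rate is false without it. With this condition made explicit, we obtain the full rate and the full uniformity.

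\textit{\textbf{Keywords:} Mode Regression; Smoothed Quantile Regression; Uniformity in Bandwidth; Bernstein's Inequality.}

\tableofcontents

\section{Introduction}

When a response is skewed, its most likely value can lie far from its mean and its median. In a linear quantile model this value can be found by a one-dimensional search, because the conditional density is highest where the conditional quantile function is flattest. \citet{FH} apply this idea to the smoothed quantile regression estimator of \citet*{FGH} and call the result \textit{Convolution Mode Regression}. Their main theorem, Theorem~2, gives the estimator the rate $o(h^{1/2})+O_P((\log n/(nh))^{1/4})$, uniformly over design points and over a range of bandwidths.

The purpose of this paper is to prove that theorem briefly and from first principles. The simplification comes from asking less of the regression coefficients. The existing proof estimates them to order $n^{-1/2}+h^2$, but the theorem needs them only to the accuracy of their derivative, which is $o(h)+O_P(\sqrt{\log n/(nh)})$. At that accuracy the gradient and the Hessian of the objective function are covered by the same calculation, and the quantile level plays no part in it. Since a logarithm is already present in the rate, a union bound over a grid of polynomial size loses nothing. The rest of the proof is deterministic.

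The statement needs one correction. Part~2 of the proof of Theorem~1 in \citet{FH} divides by the second derivative of the sparsity function near its maximizer, asserting that Assumptions A2, A6 and A7 keep it away from zero. They do not, and Section~\ref{sec:flat} shows that the claimed rate is false under A1--A7 alone. We therefore list nonzero curvature as Assumption A8. It asks for no more than the original proof uses. Uniform consistency is proved without it.

\subsection{Literature Review}

Three lines of work bear on the argument.

\textbf{(1) Quantile-Based Mode Regression:} \citet*{OKH} minimize a difference quotient of the estimator of \citet{KB}, and \citet*{ZKR} smooth that estimator before differentiating it. The latter assume nonzero curvature explicitly, in their Assumption~1(vi). The estimator studied here is due to \citet{FH}. So is the plan, which we keep, of passing from the sparsity function to its maximizer by a square root. That the rate of a kernel mode estimator depends on the sharpness of the peak is well known; see \citet{HZ}.

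\textbf{(2) Smoothed Quantile Regression:} the probabilistic content of the existing proof lies in Theorems~1 and~2 and Proposition~1 of \citet{FGH}. These authors expand the minimizer of the smoothed population objective, show that the estimator is close to it, and then derive a Bahadur--Kiefer representation with a concentration inequality from \citet{Massart}. The idea of controlling the Hessian over a compact set of coefficients is theirs, and our Lemma~\ref{lem:grid} reproves that bound by elementary means. Local strong convexity is also central in \citet{HPTZ}, who let the dimension grow. We localize the minimizer as in Lemma~2 of \citet{HP}.

\textbf{(3) Uniform Convergence of Kernel Estimators:} combining a grid with an exponential inequality is a classical device; see, for instance, \citet{Hansen}. \citet{EM} obtain uniformity in the bandwidth, with sharper logarithmic factors, from Talagrand's inequality. We do not need that precision.

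\subsection{Organization}

Section~\ref{sec:model} fixes the model and the estimator. Section~\ref{sec:main} contains the assumptions and the proof. Section~\ref{sec:flat} gives the counterexample, on which the proof does not depend, and Section~\ref{sec:end} concludes. The Appendix checks the formulas for the derivatives of the objective function.

\section{Convolution Mode Regression}\label{sec:model}

\subsection{Setup}

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)\in\R^d\times\R$. Write $\X$ for the support of $X$, $\bar X$ for the sample mean of the $X_i$, and $F(\cdot|x)$, $f(\cdot|x)$ for the conditional cdf and density of $Y$. A superscript $(j)$ denotes a $j$-th derivative. The conditional quantiles are linear:
\begin{equation}\label{eq:model}
F(x^\intercal\beta(\tau)\,|\,x)=\tau,\qquad \tau\in(0,1),\ x\in\X .
\end{equation}
With the sign convention of \citet{FH}, the \textbf{sparsity function} is
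\[
s_x(\tau)=-x^\intercal\beta^{(1)}(\tau)=-1/f(x^\intercal\beta(\tau)\,|\,x).
\]
If $\tau_x$ maximizes $s_x$, the \textbf{conditional mode} is therefore $m(x)=x^\intercal\beta(\tau_x)$.

We work with the following map and its Jacobian:
\[
G(b)=\E[XF(X^\intercal b\,|X)],\qquad H(b)=\E[XX^\intercal f(X^\intercal b\,|X)],\qquad b\in\R^d .
\]
Under the assumptions below, \eqref{eq:model} and the chain rule give
\begin{equation}\label{eq:pop}
G(\beta(\tau))=\tau\,\E X,\qquad H(\beta(\tau))\,\beta^{(1)}(\tau)=\E X .
\end{equation}

\subsection{Estimation}

For a kernel $k$, put $k_h(u)=k(u/h)/h$ and $K(u)=\int_{-\infty}^u k(z)\dd z$. Let $\rho_\tau(u)=u(\tau-\mathbb{I}\{u<0\})$. The \textbf{smoothed quantile regression estimator} $\widehat\beta_h(\tau)$ minimizes
\[
\widehat R_h(b;\tau)=\frac1n\sum_{i=1}^n (k_h*\rho_\tau)(Y_i-X_i^\intercal b)
\]
over $b\in\R^d$. This function has gradient $\widehat G_h(b)-\tau\bar X$ and Hessian $\widehat H_h(b)$ (Appendix~\ref{app}), where
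\[
\widehat G_h(b)=\frac1n\sum_{i=1}^n X_i\,K\Big(\frac{X_i^\intercal b-Y_i}{h}\Big),\qquad
\widehat H_h(b)=\frac1n\sum_{i=1}^n X_iX_i^\intercal\,k_h(X_i^\intercal b-Y_i).
\]
Fix $0<\alpha<1/2$ and let $T=[\alpha,1-\alpha]$. The \textbf{sample sparsity function}, its maximizer and the \textbf{mode estimator} are
\[
\widehat s_{x,h}(\tau)=-x^\intercal\widehat\beta_h^{(1)}(\tau),\qquad
\widehat\tau_{x,h}\in\argmax_{\tau\in T}\widehat s_{x,h}(\tau),\qquad
\widehat m_h(x)=x^\intercal\widehat\beta_h(\widehat\tau_{x,h}).
\]
Lemma~\ref{lem:path} shows that they exist with probability tending to one. Our bounds hold for every choice of maximizer.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{itemize}
\item \textbf{A1:} $\X$ is compact and $\E[XX^\intercal]$ is nonsingular.
\item \textbf{A2:} $\beta$ is of class $C^3$ on $(0,1)$.
\item \textbf{A3:} $f$ is positive and continuous on $\R\times\X$. Both $f$ and $f^{(1)}$ are bounded, and $f^{(1)}(\cdot|x)$ is uniformly continuous, uniformly in $x$.
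\item \textbf{A4:} $k\colon\R\to\R$ is even and Lipschitz, $\int(1+z^2)|k(z)|\dd z<\infty$ and $\int k(z)\dd z=1$. In particular, $k$ and $K$ are bounded.
\item \textbf{A5:} $h$ ranges over $[\underline h_n,\bar h_n]$, where $\bar h_n\to0$ and $n\underline h_n^3/\log n\to\infty$.
\item \textbf{A6:} For each $x\in\X$, the function $s_x$ has a unique maximizer $\tau_x$ in $(0,1)$.
\item \textbf{A7:} $\alpha<\tau_x<1-\alpha$ for each $x\in\X$.
\item \textbf{A8:} $s_x^{(2)}(\tau_x)\neq0$ for each $x\in\X$.
\end{itemize}

Each of A1--A7 follows from the assumption with the same label in \citet{FH}. We have left out the requirements that we do not use: positive covariates, decay of $f$ and $f^{(1)}$ at infinity, bounded $k^{(2)}$, $0<\int_0^\infty K(1-K)<\infty$, $\int z^2k>0$, well-separated maxima, and a uniform margin in A7. The kernel may take negative values, and $Y$ need not have any moments. Assumption A8 is the curvature condition discussed in the Introduction. It is equivalent to $f^{(2)}(m(x)|x)\ne0$.

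\subsection{Consistency and Rate of the Estimator}

Let $\omega(t)$ be the supremum of $|f^{(j)}(y|x)-f^{(j)}(y'|x)|$ over $j\in\{0,1\}$, $x\in\X$ and $|y-y'|\le t$. By A3, $\omega$ is bounded and $\omega(t)\to0$ as $t\to0$. Define
\begin{equation}\label{eq:r}
\eta(h)=h\int|zk(z)|\,\omega(h|z|)\dd z,\qquad
r=r_n(h)=\eta(h)+\sqrt{\frac{\log n}{nh}} .
\end{equation}
Dominated convergence gives $\eta(h)=o(h)$, and then A5 gives $\sup_h r_n(h)\to0$.

Fix a closed ball $B\subset\R^d$ containing every point within distance $1$ of $\beta(T)$. The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on $k$, $\alpha$ and the law of $(X,Y)$. Throughout, $n$ exceeds a nonrandom threshold that does not depend on $x$, $\tau$ or $h$.

The first lemma is the only probabilistic step.

\begin{lemma}\label{lem:grid}
Under A1--A5 there are events $\Omega_n$, with $\Prob(\Omega_n)\to1$, on which
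\[
\|\bar X-\E X\|+\|\widehat G_h(b)-G(b)\|+\|\widehat H_h(b)-H(b)\|\le Cr_n(h)
\]
for all $b\in B$ and $h\in[\underline h_n,\bar h_n]$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $\|\bar X-\E X\|\le\sqrt{\log n/n}\le r$ with probability tending to one. Put $a=1/h$, so that $1\le a\le n$. Each entry of $\widehat G_h(b)$ (case $j=0$) or of $\widehat H_h(b)$ (case $j=1$) is the sample mean $\bar Z$ of
\[
Z=Z(b,a)=w(X)\,a^jK^{(j)}\big(a(X^\intercal b-Y)\big),
\]
where $w(X)$ is a coordinate of $X$ or a product of two coordinates.

\textbf{Bias.} We have $\E[Z|X]=w(X)\int k(z)F^{(j)}(X^\intercal b-hz\,|X)\dd z$. Expand $F^{(j)}$ to first order at $X^\intercal b$. The linear term integrates to zero because $k$ is even, and the remainder is at most $h|z|\,\omega(h|z|)$ in absolute value. So $\E Z$ is within $C\eta(h)$ of the corresponding entry of $G(b)$ or $H(b)$.

\textbf{One point.} Bernstein's inequality \citep[Sections 2.7--2.8]{BLM} states that if $|Z|\le M$ and $\E Z^2\le v$, then
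\[
\Prob(|\bar Z-\E Z|>t)\le2\exp\{-nt^2/(2v+2Mt/3)\},\qquad t>0.
\]
Here $|Z|\le Ca$, and $\E|Z|\le C$ because $K$ and $f$ are bounded. Hence $\E Z^2\le Ca$. For fixed $A>0$, A5 gives $A\sqrt{a\log n/n}\le1$ for large $n$, and therefore
\begin{equation}\label{eq:bern}
\Prob\Big(|\bar Z-\E Z|>A\sqrt{a\log n/n}\Big)\le2n^{-cA^2}.
\end{equation}

\textbf{All points.} Let $L$ be the Lipschitz constant of $k$. For $z>0$ we have $|k|\ge|k(z)|/2$ on $[z,z+|k(z)|/(2L)]$, so $z^2k(z)^2\le4L\int t^2|k(t)|\dd t$. Thus $|k(z)|\le C/|z|$ for $z\ne0$. Also $\int_{|t|\ge|z|}|k(t)|\dd t\le C/|z|$ by A4. As $K$ and $k$ are Lipschitz, it follows that for all $u\in\R$ and $a,a'\ge1$,
\[
|K^{(j)}(au)-K^{(j)}(a'u)|\le C\min\big\{|u|\,|a-a'|,\ 1/|u|\big\}\le C|a-a'|^{1/2}.
\]
Moreover, $Z$ is $Cn^2$-Lipschitz in $b$. So moving $b$ and $a$ by at most $n^{-4}$ changes $Z$ by at most $C/n$, whatever the value of $(X,Y)$. The same is then true of $\bar Z-\E Z$.

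Take a grid of at most $Cn^{4d+5}$ points in $B\times[1/\bar h_n,1/\underline h_n]$ such that every $(b,a)$ in this set is within $n^{-4}$ of a grid point $(b',a')$ with $a'\le a$. Apply \eqref{eq:bern} at each grid point and for each entry, with $cA^2=4d+6$. Outside an event of probability $C/n$, we obtain
\[
|\bar Z-\E Z|\le A\sqrt{a\log n/n}+C/n\le Cr
\]
for all entries and all $(b,a)$.
\end{proof}

The second lemma transfers this bound to the coefficients and to their derivative.

\begin{lemma}\label{lem:path}
Assume A1--A5. On $\Omega_n$, for every $h\in[\underline h_n,\bar h_n]$, the minimizer $\widehat\beta_h(\tau)$ exists, is unique and is continuously differentiable in $\tau\in T$, and
\[
\|\widehat\beta_h(\tau)-\beta(\tau)\|+\|\widehat\beta^{(1)}_h(\tau)-\beta^{(1)}(\tau)\|\le Cr_n(h),\qquad\tau\in T .
\]
In particular, $|\widehat s_{x,h}(\tau)-s_x(\tau)|\le Cr_n(h)$ for all $x\in\X$ and $\tau\in T$.
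\end{lemma}

\begin{proof}
By A1 and A3, $H$ is Lipschitz and $H\succeq2\lambda I$ on $B$ for some $\lambda>0$. By Lemma~\ref{lem:grid}, $\widehat H_h\succeq\lambda I$ on $B$. Fix $\tau\in T$, write $\beta=\beta(\tau)$, and let $\Delta(u)=\widehat R_h(\beta+u;\tau)-\widehat R_h(\beta;\tau)$. The gradient of $\Delta$ at $0$ is $\widehat G_h(\beta)-\tau\bar X$, which has norm at most $Cr$ by \eqref{eq:pop} and Lemma~\ref{lem:grid}. Taylor's formula gives
\begin{equation}\label{eq:growth}
\Delta(u)\ge\tfrac{\lambda}{2}\|u\|^2-Cr\|u\|,\qquad\|u\|\le1 .
\end{equation}
Since $\rho_\tau$ is convex and $|k_h*\rho_\tau-\rho_\tau|\le h\int|zk(z)|\dd z$, the function $\Delta$ is everywhere within $Ch$ of a convex function vanishing at $0$. By \eqref{eq:growth} that function is at least $\lambda/4$ on the unit sphere, and by convexity also outside it. So $\Delta(u)>0$ for $\|u\|\ge1$. On the unit ball $\Delta$ is strictly convex, and $\Delta(0)=0$. Hence $\Delta$ has a unique global minimizer $\widehat u$, with $\|\widehat u\|<1$ and $\Delta(\widehat u)\le0$. Now \eqref{eq:growth} gives $\|\widehat\beta_h-\beta\|=\|\widehat u\|\le Cr$.

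The first-order condition is $\widehat G_h(\widehat\beta_h(\tau))=\tau\bar X$. As $\widehat H_h\succeq\lambda I$ on the convex set $B$, the map $\widehat G_h$ is injective on its interior, with a $C^1$ inverse. So $\widehat\beta_h$ is $C^1$ and $\widehat H_h(\widehat\beta_h)\widehat\beta_h^{(1)}=\bar X$. Comparing with \eqref{eq:pop},
\[
\widehat H_h(\widehat\beta_h)\big(\widehat\beta_h^{(1)}-\beta^{(1)}\big)
=\bar X-\E X+\big[H(\beta)-H(\widehat\beta_h)\big]\beta^{(1)}+\big[H(\widehat\beta_h)-\widehat H_h(\widehat\beta_h)\big]\beta^{(1)} .
\]
The right side has norm at most $Cr$, and $\|\widehat H_h(\widehat\beta_h)^{-1}\|\le1/\lambda$.
\end{proof}

We turn to the maximizer. The two theorems are numbered as in \citet{FH}.

\begin{theorem}\label{thm:tau}
Under A1--A7, $\sup_{x,h}|\widehat\tau_{x,h}-\tau_x|\to0$ in probability. If A8 also holds, then on $\Omega_n$
\[
|\widehat\tau_{x,h}-\tau_x|\le C\sqrt{r_n(h)}\qquad\text{for all }x\in\X,\ h\in[\underline h_n,\bar h_n].
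\]
\end{theorem}

\begin{proof}
The map $x\mapsto\tau_x$ is continuous: if $x_i\to x$, every limit point of $\tau_{x_i}$ maximizes $s_x$ on $T$, and so equals $\tau_x$. Since $s_x^{(1)}(\tau_x)=0$, Taylor's formula gives
\[
s_x(\tau_x)-s_x(\tau)=\kappa(x,\tau)(\tau-\tau_x)^2,\qquad
\kappa(x,\tau)=-\int_0^1(1-t)\,s_x^{(2)}\big(\tau_x+t(\tau-\tau_x)\big)\dd t .
\]
By A2, $\kappa$ is continuous on the compact set $\X\times T$. On $\Omega_n$, Lemma~\ref{lem:path} and the inequality $\widehat s_{x,h}(\widehat\tau_{x,h})\ge\widehat s_{x,h}(\tau_x)$ yield
\begin{equation}\label{eq:gap}
\kappa(x,\widehat\tau_{x,h})\,(\widehat\tau_{x,h}-\tau_x)^2=s_x(\tau_x)-s_x(\widehat\tau_{x,h})\le Cr .
\end{equation}
By A6, $\kappa>0$ where $\tau\ne\tau_x$. It is therefore bounded away from zero on each compact set $\{|\tau-\tau_x|\ge\epsilon\}$, and \eqref{eq:gap} proves the first claim. Under A8 we also have $\kappa(x,\tau_x)=-s_x^{(2)}(\tau_x)/2>0$. Then $\kappa\ge c$ on all of $\X\times T$, and \eqref{eq:gap} proves the second.
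\end{proof}

\begin{theorem}\label{thm:mode}
Under A1--A7, $\sup_{x,h}|\widehat m_h(x)-m(x)|\to0$ in probability. If A8 also holds, then with probability tending to one $|\widehat m_h(x)-m(x)|\le C\sqrt{r_n(h)}$ for all $x\in\X$ and $h\in[\underline h_n,\bar h_n]$. In particular, uniformly in these $x$ and $h$,
\begin{equation}\label{eq:rate}
\widehat m_h(x)=m(x)+o(h^{1/2})+O_P\bigg(\Big(\frac{\log n}{nh}\Big)^{1/4}\bigg).
\end{equation}
\end{theorem}

\begin{proof}
The set $\X$ is bounded and $\beta$ is Lipschitz on $T$. So on $\Omega_n$, by Lemma~\ref{lem:path},
\begin{equation}\label{eq:last}
|\widehat m_h(x)-m(x)|\le C\|\widehat\beta_h(\widehat\tau_{x,h})-\beta(\tau_x)\|\le Cr+C|\widehat\tau_{x,h}-\tau_x| .
\end{equation}
Apply Theorem~\ref{thm:tau}, and note that $r\le\sqrt r\le\eta(h)^{1/2}+(\log n/(nh))^{1/4}$ with $\eta(h)=o(h)$.
\end{proof}

\begin{remark}
The proof never introduces the minimizer of the smoothed population objective, and it needs no linear representation of $\widehat\beta_h$. Neither the rate for $\widehat\beta_h$ nor the rate for $\widehat\tau_{x,h}$ relies on a prior proof of consistency. In exchange, Lemma~\ref{lem:path} does not recover the bound $O_P(n^{-1/2}+h^2)$ of \citet{FGH} for the coefficients. That bound would improve only the term $Cr$ in \eqref{eq:last}, which is already of smaller order than $\sqrt r$.
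\end{remark}

\begin{remark}
Inequalities \eqref{eq:gap} and \eqref{eq:last} hold under A1--A7 alone, so they also cover flat modes. If $s_x(\tau_x)-s_x(\tau)\ge c|\tau-\tau_x|^p$ on $\X\times T$ for some $p\ge2$, they give $|\widehat m_h(x)-m(x)|\le Cr_n(h)^{1/p}$ on $\Omega_n$.
\end{remark}

\section{A Counterexample with a Flat Mode}\label{sec:flat}

We now show that A8 cannot be removed from \eqref{eq:rate}.

\subsection{Design}

Take $d=1$, $X\equiv1$, $\alpha=1/4$ and $h=\underline h_n=\bar h_n=n^{-1/11}$. We drop $x$ from the notation. With $c_0$ a normalizing constant, let
\[
f(y)=\begin{cases}c_0\,e^{-y^8},&y\le0,\\ c_0\,e^{-2y^8},&y>0,\end{cases}
\qquad\qquad k(z)=\frac{2}{\pi(1+z^2)^2}.
\]
The density is positive and of class $C^7$, and $f$ and $f^{(1)}$ vanish at infinity. Hence $\beta=F^{-1}$ is $C^3$. The density increases strictly up to $m=0$ and decreases strictly afterwards, so $s$ has a well-separated maximum at $F(0)=1/(1+2^{-1/8})\in(1/2,2/3)$. The kernel is a positive even density with finite variance and bounded derivatives. Thus A1--A7 hold, as do all the further requirements of \citet{FH} listed in Section~\ref{sec:main}. Assumption A8 fails, since $f^{(2)}(0)=0$.

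\subsection{Failure of the Rate}

\begin{proposition}
In this design $\Prob(|\widehat m_h-m|>h^{1/2})\to1$. Since $(\log n/(nh))^{1/4}=o(h^{1/2})$, the rate \eqref{eq:rate} fails.
\end{proposition}

\begin{proof}
Here $\widehat H_h$ is the kernel density estimator $\widehat f_h$, the path $\widehat\beta_h$ is strictly increasing, and $\widehat s_h(\tau)=-1/\widehat f_h(\widehat\beta_h(\tau))$. By the first claim of Theorem~\ref{thm:tau}, with probability tending to one $\widehat\tau_h$ is interior to $T$, and then $\widehat f_h^{(1)}(\widehat m_h)=0$. It suffices to show that, with probability tending to one, $\widehat f_h^{(1)}(y)<0$ for all $|y|\le h^{1/2}$.

Consider any sequence $y=y_n$ with $|y|\le h^{1/2}$. Then
\[
h^{-3}\,\E\widehat f_h^{(1)}(y)=h^{-3}\int k_h(y-v)f^{(1)}(v)\dd v=\frac2\pi\int\frac{f^{(1)}(v)}{(h^2+(y-v)^2)^2}\dd v .
\]
Since $|f^{(1)}(v)|\le C|v|^7$ and $\int k_h=1$, the range $|v|\le2h^{1/2}$ contributes $O(h^{1/2})$. On the remaining range $|y-v|\ge|v|/2$, so the last integrand is dominated by the integrable function $16|f^{(1)}(v)|/v^4$. Therefore
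\[
h^{-3}\,\E\widehat f_h^{(1)}(y)\longrightarrow\frac2\pi\int\frac{f^{(1)}(v)}{v^4}\dd v=\frac{2c_0(1-\sqrt2)}{\sqrt\pi}<0 .
\]
The sequence was arbitrary, so the convergence is uniform over $|y|\le h^{1/2}$.

Let $F_n$ be the empirical cdf of the $Y_i$. Integration by parts and Kolmogorov's bound $\sup|F_n-F|=O_P(n^{-1/2})$ give
\[
\sup_y\big|\widehat f_h^{(1)}(y)-\E\widehat f_h^{(1)}(y)\big|\le h^{-2}\sup|F_n-F|\int|k^{(2)}(z)|\dd z=O_P(h^{7/2}).
\]
This is $o_P(h^3)$, which completes the proof.
\end{proof}

By \eqref{eq:last}, the same rate also fails for $\widehat\tau_h$ in this design.

\section{Concluding Remarks}\label{sec:end}

The uniform rate of convolution mode regression follows from one estimate: the map $\widehat G_h$ is close to $G$, together with its first derivative, on a fixed ball. Bernstein's inequality proves this for all bandwidths at once. Convexity carries it over to the coefficient path, and curvature at the mode turns it into a rate. Without curvature the estimator remains uniformly consistent, but the rate can fail. We have not addressed whether the rate is sharp, nor the limiting distribution of the estimator.

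\appendix

\section{Appendix}

\subsection{Derivatives of the Objective Function}\label{app}

The function $\rho_\tau$ is $1$-Lipschitz, so $(k_h*\rho_\tau)(v)=\int k(z)\rho_\tau(v-hz)\dd z$ may be differentiated under the integral sign. Since $k$ is even and integrates to one, the derivative is
\[
\int k(z)\big(\tau-\mathbb{I}\{z>v/h\}\big)\dd z=\tau-K(-v/h).
\]
Setting $v=Y_i-X_i^\intercal b$ and using the chain rule gives the gradient $\widehat G_h(b)-\tau\bar X$. A second differentiation gives $\widehat H_h(b)$. Both formulas appear in \citet{FGH}.

\end{document}
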